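# Threshold Estimation at Typical Targets: The Minimax Exponent for Smooth, Non-Monotone, Multivariate Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies threshold estimation for an unknown response function $\psi:[0,1]^n\to[0,1]^m$, with $n\ge m\ge2$ and Hölder smoothness $r\ge1$. An agent observes Bernoulli responses at inputs of its choice, and seeks an input whose mean response is close to a given attainable target. We assume neither monotonicity nor any condition at the solution. Instead, the agent may fail on a set of targets of small, fixed volume. With $N=n-m+2$, we prove that the minimax regret after $T$ samples is, up to logarithmic factors,

$$T^{-1/(2+d)},\qquad d=\frac{(N-1)(N-2r)}{r(N-r)}\ \text{ if } r<\frac N2,\qquad d=0\ \text{ if } r\ge \frac N2 .$$

The parametric rate thus begins at about half the smoothness required by Sard's theorem. The same boundary governs a fixed response function. If $r\ge N/2$, one parameter-free agent has a $\sqrt T$-asymptotically normal error at almost every attainable target. If $r<N/2$, no agent can guarantee the rate $T^{-1/2}$ at almost every attainable target.

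## 1 Introduction

In the Threshold Estimation Problem (TEP), an experimenter adjusts a stimulus until an observer responds to it with a prescribed probability $\mu_*$. The response function $\psi$ is unknown, and each trial gives one noisy observation of it. For a scalar non-decreasing $\psi$, Audiffren's algorithm ZOOM has regret $\mathcal O(\sqrt{\log T\log\log T/T})$ without a parametric model. It requires finite, positive Dini derivatives at the threshold. Audiffren supports this requirement with the Denjoy–Young–Saks theorem, by which these derivatives are finite almost everywhere.

That argument suggests a general principle: a model-free method should need no assumption at the solution, because difficult solutions are rare. We determine how far the principle holds. Since the experimenter chooses the target, we measure rarity by volume in the space of targets.

The question matters most when $n$ stimulus parameters must be tuned to set $m$ response probabilities, for instance those of detection and of identification. Bisection is then unavailable. If every attainable target must be served, accuracy $\epsilon$ costs at least of order $\epsilon^{-2-n/r}$ samples, because the only solutions may lie on a bump of width $\epsilon^{1/r}$.

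**Contributions.** Let $n\ge m\ge2$ and $N=n-m+2$. Suppose that accuracy $\epsilon$ is required outside a set of targets of volume $\eta$. For $1\le r<N/2$ and $\epsilon\le\eta\le\eta_0$, with $\eta_0$ a small constant, we prove that the optimal number of samples is

$$\frac1{\epsilon^2}\left(\frac{\epsilon^{2-N/r}}{\eta}\right)^{\frac{N-1}{N-r}}$$

up to logarithmic factors (Theorems 2 and 4). For $r\ge N/2$, about $(\epsilon\eta)^{-2}$ samples suffice, so the dimension disappears from both exponents. For fixed $\eta$, the agent does not need to know $r$ (Corollary 3). With six parameters and two responses, the regrets are as follows, ignoring logarithms.

| Smoothness | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| Every target (lower bound) | $T^{-1/8}$ | $T^{-1/5}$ | $T^{-1/4}$ |
| Typical targets (minimax rate) | $T^{-1/6}$ | $T^{-4/13}$ | $T^{-1/2}$ |

Theorem 5 treats a fixed $\psi$ and almost every attainable target. It gives a normal limit, with no logarithmic loss, when $r\ge N/2$, and shows that this condition is sharp. For a single response, the normal limit holds for every Lipschitz $\psi$, in any dimension.

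## 2 The Threshold Estimation Problem

**Notation.** Let $\mathbb I=[0,1]^n$ and $\psi:\mathbb I\to[0,1]^m$, with $n\ge m$. We write $|\cdot|$ for the maximum norm, $B(x,t)$ for its closed balls, and $S^t$ for the closed $t$-neighborhood of a set $S$. A target $\mu$ is *attainable* if $\mu\in\psi(\mathbb I)$.

The agent knows $\mu$ and the budget $T$. In each round it chooses $s\in\mathbb I$ and observes $m$ independent Bernoulli variables with mean vector $\psi(s)$. It finally returns $\hat s$ and incurs the simple regret

$$\mathcal R_T=|\psi(\hat s)-\mu|.$$

Agents may be randomized, and depend measurably on $\mu$.

### 2.1 Smoothness of the response function

Let $r\ge1$, $L\ge1$ and $k=\lceil r\rceil-1$. A map belongs to $\mathcal H(r,L)$ if its partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(r-k)$-Hölder with constant $L$. Thus $r=1$ means Lipschitz, and $\mathcal H(r,L)\subset\mathcal H(r',nL)$ for $1\le r'\le r$.

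### 2.2 Typical targets

Let $T^*(\epsilon,\eta)$ be the least $T$ for which some agent satisfies, for every $\psi\in\mathcal H(r,L)$,

$$\operatorname{vol}\{\mu\in\psi(\mathbb I):\ \mathbb P(\mathcal R_T\le\epsilon)<3/4\}\le\eta .$$

The exceptional set may depend on $\psi$. We define $d$ as in the abstract and, for $r\le N/2$, put

$$\theta=\frac{N-r}{N-1}\in\Big(\frac12,1\Big],\qquad \mathcal M(\epsilon,\eta)=\left(\frac{\epsilon^{2-N/r}}{\eta}\right)^{1/\theta}.$$

Then $\mathcal M(\epsilon,\eta)=\eta^{-1/\theta}\epsilon^{-d}$. Constants $c,C$ may change between lines. They depend only on $n,m,L$ in the finite-sample upper bounds, and only on $n,m,r$ in the lower bounds.

## 3 Related Works

**Threshold estimation.** DOS (Audiffren, 2021) and ZOOM treat scalar monotone functions, as does noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024). Yu et al. (2025) adapt to the local growth of a scalar function with one sign change. These works need no global smoothness, so our results do not contain theirs. Multivariate psychophysical methods typically use parametric or Gaussian process models (Watson, 2017; Letham et al., 2022).

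Stochastic approximation gives normal limits at a regular root, under conditions that drive the iterates to it (Robbins and Monro, 1951; Wei, 1987; Polyak and Juditsky, 1992). The last stage in Theorem 5(a) is such an iteration.

**Global optimization and $\mathcal X$-armed bandits.** Hierarchical methods are analyzed by counting near-optimal cells (Kleinberg et al., 2008; Bubeck et al., 2011), and local polynomials let them exploit higher smoothness (Wang et al., 2018). Our main search is of this type. For $r=1$, averaging the count over targets already gives the upper bound $d\le n-m$. However, the count reflects the whole solution set, which has dimension $n-m$ even for a linear map of full rank. That cost is inherent in recovering a level set (Bachoc et al., 2021), whereas the TEP asks for one point.

**Sard-type theorems.** Sard (1942) showed that almost every value of a $C^{n-m+1}$ map is regular. Homotopy solvers use this fact (Chow et al., 1978), and Yomdin (1983) made it quantitative. Yomdin's estimate bounds the average number of near-optimal, nearly critical cells by $C\epsilon^{1-(N-1)/r}$, an exponent that vanishes only at $r=n-m+1$.

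The number $N/2$ is the known smoothness from which points of rank at most $m-2$ have a null image (Moreira, 2001; see also Ferone et al., 2017). Our lower bounds start from the branching constructions of Whitney (1935) and Kaufman (1979). To our knowledge, the role of $N/2$ in sample complexity, the exponent $d$, and Proposition 1 are new.

**Other related works.** Our stability margin is a variant of the robustness of a root (Franek and Krčál, 2015). Pushing a disc onto a skeleton is the classical device of cellular approximation (Hatcher, 2002).

## 4 Contributions

Section 4.1 describes the algorithm. Sections 4.2 and 4.3 give matching bounds, and Section 4.4 treats almost every target. The complete proofs are in the appendices.

### 4.1 Skeleton Zooming

Let $m\ge2$ and $1\le r\le N/2$. The algorithm takes $r$, $L$, an accuracy $\epsilon$ and an integer cap $M$.

#### 4.1.1 Cells and models

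We replace $\psi$ by $\psi(\sin^2\pi x_1,\dots,\sin^2\pi x_n)$. This preserves the image and the smoothness, and lets us work on the torus $\mathbb T=\mathbb R^n/\mathbb Z^n$.

A *cell* of level $j\ge2$ is a closed dyadic cube of side $\rho_j=2^{-j}$. Put $\Delta_j=\rho_j^r$. A *target cube* of level $j$ is a closed cube of the grid $\Delta_j\mathbb Z^m$.

Let $J$ be the final level. For now, suppose that the agent can call a fixed oracle $\tilde\psi$ with $|\tilde\psi-\psi|\le\Delta_J$. Appendix B obtains it by averaging responses.

On each cell of level $j\le J$, the *model* $\hat\psi_j$ interpolates $\tilde\psi$ with degree $N$ in each variable, at equally spaced nodes that include the corners. These polynomials agree on common faces, so $\hat\psi_j$ is continuous.

Let $P_q$ be the Taylor polynomial of $\psi$, of degree $\lceil r\rceil-1$, at the center of a cell $q$ of level $j$. Let $3q$ be the concentric cube of triple side. There is a constant $A\ge1$ such that

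$$|\psi-P_q|\le A\Delta_j,\qquad \operatorname{Lip}(\psi-P_q)\le A\Delta_j/\rho_j\qquad\text{on }3q,\tag{1}$$

$$|\psi-\hat\psi_j|\le A\Delta_j,\qquad \operatorname{Lip}(\psi-\hat\psi_j)\le A\Delta_j/\rho_j\qquad\text{on }q.\tag{2}$$

Here (1) is Taylor's theorem, and (2) follows because $\hat\psi_j-P_q$ interpolates values of size $\mathcal O(\Delta_j)$. We take the least $J\ge2$ with $6(1+A)\Delta_J\le\epsilon$.

#### 4.1.2 Stable targets and skeletons

Call $\mu$ *$t$-stable* if there is a continuous $\phi:[0,1]^m\to\mathbb T$ such that every continuous $G:[0,1]^m\to\mathbb R^m$ with $|G-\psi\circ\phi|\le t$ takes the value $\mu$. The *margin* $\kappa(\mu)$ is the supremum of these $t\ge0$, or $0$ if there are none. Translating $G$ shows that $\kappa\le1$ and that $\kappa$ is 1-Lipschitz.

Lemma 8 builds from $\hat\psi_j$ a set $\Sigma_j$ of dimension at most $m$, the *skeleton*. It contains an exact solution whenever $\kappa(\mu)$ exceeds a constant multiple of $\Delta_j$.

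A *piece* of depth $i$ is a nonempty set

$$\Sigma_j\cap q'\cap\hat\psi_j^{-1}(D'),$$

where $q'$ is a cell of level $j+i$ and $D'$ is a closed cube of the grid $2^{-i}\Delta_j\mathbb Z^m$. Pieces are indexed by $(q',D')$, and their children are obtained by subdividing both cubes. Each piece has a representative point, chosen by a fixed rule. By (2), the oscillation of $\psi$ on a piece is at most

$$\omega_i=(1+A)2^{-i}\Delta_j.$$

#### 4.1.3 The search

**Algorithm 1 (Skeleton Zooming).** Start with all cells of level 2. For $j=2,\dots,J$:

1. Keep the current cells $q$ with $\operatorname{dist}(\mu,\hat\psi_j(q))\le A\Delta_j$. If more than $M$ are kept, stop and fail.
2. Search $\Sigma_j$. Start with the depth-0 pieces $(q,D)$ such that $q$ is kept and $\operatorname{dist}(\mu,D)\le A\Delta_j$. At each successive depth $i$ with $2^{-i}\Delta_j\ge\Delta_J$:
   - Keep the pieces whose representative $x$ satisfies $|\tilde\psi(x)-\mu|\le2\omega_i$.
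   - If none is kept, or more than $M$ are, go to step 3.
   - At the last depth, return a kept representative. At earlier depths, pass to the children.
3. If $j<J$, pass to the children of the kept cells. If $j=J$, return a point of a kept cell with $|\hat\psi_J-\mu|\le A\Delta_J$.

The algorithm makes at most $CJ^2M$ oracle calls. Every point returned in steps 2 and 3 has regret at most $\epsilon$. The margin is never computed.

### 4.2 Regret Upper Bound

Fix $a=2^N(3A+n+4)$, and define

$$U_j=\{\mu:\kappa(\mu)<a\Delta_j\},\qquad M_j(\mu)=\#\{q\text{ of level }j:\operatorname{dist}(\mu,\psi(q))\le a\Delta_j\}.$$

The central estimate says that few targets have both a small margin and many near-optimal cells.

**Proposition 1.** Let $n\ge m\ge2$, $1\le r\le N/2$ and $\psi\in\mathcal H(r,L)$. For all $j\ge2$ and $M\ge1$,

$$\operatorname{vol}\{\mu\in U_j:M_j(\mu)\ge M\}\le C\rho_j^{2r-N}M^{-\theta}.$$

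**Theorem 2 (Upper bound).** Let $n\ge m\ge2$, $0<\epsilon,\eta\le1/2$ and $\ell=\log(2/(\epsilon\eta))$. Then

$$T^*(\epsilon,\eta)\le\begin{cases}C\ell^9\,\epsilon^{-2}\mathcal M(\epsilon,\eta)&\text{if }1\le r\le N/2,\\ C\ell^9\,\epsilon^{-2}\eta^{-2}&\text{if }r\ge N/2.\end{cases}$$

*Proof sketch.* Fix all output coordinates but one. Where the fixed coordinates are regular, the remaining one sweeps a bounded number of intervals per cell. Only targets near the ends of these intervals have small margin, however large the cell is. Balancing large regular cells against small irregular ones gives Proposition 1 (Appendix A).

The proposition controls the main search until the target becomes stable. At that level the skeleton contains a solution. Since its dimension is at most that of the target space, refining it does not increase the order of the average number of kept pieces (Appendix B). ■

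**Corollary 3 (Unknown smoothness).** Let $n\ge m\ge2$. One agent, given only $n,m,L,T,\mu$, has the following guarantee for all $T\ge3$, $r\ge1$, $\eta>0$ and $\psi\in\mathcal H(r,L)$. For every attainable target outside a set of volume at most $\eta$, with probability at least $1-1/T$,

$$\mathcal R_T\le C_\eta(\log T)^6\,T^{-1/(2+d)}.$$

### 4.3 Regret Lower Bound

**Theorem 4 (Lower bound).** Let $n\ge m\ge2$ and $r\ge1$. There are $c,\eta_0>0$ such that $T^*(\epsilon,\eta)\ge c\epsilon^{-2}$ whenever $0<\epsilon\le\eta\le\eta_0$. If $r<N/2$, then in the same range

$$T^*(\epsilon,\eta)\ge c\,\epsilon^{-2}\mathcal M(\epsilon,\eta).$$

The latter bound also holds for $r=N/2$ if, in addition, $\eta\le\eta_0\log^{-2N-2}(1/\epsilon)$.

*Proof sketch.* A branching map sends the input space onto a planar comb whose teeth are about $\epsilon$ apart. Targets between the teeth are reached only by small bumps. Each bump is hidden in one of about $\mathcal M(\epsilon,\eta)$ places, and testing a place costs $\epsilon^{-2}$ samples (Appendix C). ■

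### 4.4 Almost Every Target

**Theorem 5.** Let $n\ge m\ge1$ and $r\ge1$.

**(a)** There is an agent, given only $n,m,T,\mu$, with the following property. If $m=1$ or $r\ge N/2$, then for every $\psi\in\mathcal H(r,L)$ and almost every attainable $\mu$,

$$\sqrt T\,(\psi(\hat s)-\mu)\ \Longrightarrow\ \mathcal N\big(0,\operatorname{diag}(\mu_i(1-\mu_i))\big).$$

**(b)** If $m\ge2$ and $r<N/2$, then for every agent there are a map $\psi\in\mathcal H(r,L)$ whose image has positive volume, and budgets $T_l\to\infty$, such that $\sqrt{T_l}\,\mathcal R_{T_l}\to\infty$ in probability for almost every attainable $\mu$.

The limit in (a) is that of the centered and rescaled mean of $T$ responses at an exact solution. The proof is in Appendix D.

## 5 Conclusion

For response functions that are Lipschitz or smoother, excluding a small volume of targets replaces both monotonicity and regularity at the threshold. With two or more responses, the resulting minimax exponent is $1/(2+d)$, and it is parametric exactly when $r\ge(n-m+2)/2$.

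These results concern the number of samples. The constants grow quickly with the dimension, and we make no claim about performance at the budgets of human experiments. We do not determine the exact logarithmic factors, or the optimal dependence on $\eta$ when $\eta<\epsilon$ or $r>N/2$.

## Appendix A. Targets with Small Margin: Proof of Proposition 1

### A.1 Tools

Call a set, or the graph of a map, *tame* if it is semi-algebraic, with the number and degrees of its defining polynomials bounded in terms of $n,m$. The coefficients are unrestricted. We use the following standard facts.

**(F1)** (van den Dries, 1998; Basu et al., 2006.)

- Boolean operations, closures and projections preserve tameness. A tame surjection has a tame section.
- A nonempty tame set $S\subset\mathbb R^p$ has $\mathcal O(1)$ components, all path-connected. Moreover $\dim(\bar S\setminus S)<\dim S$ and $\dim\partial S<p$.
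- For any order of the coordinates, $S$ has a $C^1$ cylindrical decomposition into $\mathcal O(1)$ tame strata, on each of which a given tame map is continuous.
- A compact tame set has a triangulation by $\mathcal O(1)$ tame simplices, compatible with $\mathcal O(1)$ given tame subsets.

**(F2)** (Yomdin and Comte, 2004, Chapter 5.) A tame set of dimension at most $p$ and diameter at most $R$ is covered by $C(1+R/t)^p$ balls of radius $t$. Applied to the boundary of a tame $S\subset\mathbb R^p$ of diameter at most $R$, this gives $\operatorname{vol}(S^t\setminus S)\le CtR^{p-1}$ for $t\le CR$.

**(F3)** (Yomdin, 1983; Ferone et al., 2017, Theorem 2.3.) Let $F$ be a polynomial map of bounded degree from a cube of side $R$ to $\mathbb R^p$, with $\|DF\|\le C$. Let $\sigma(DF)$ be the $p$-th largest singular value. For $0<\lambda\le C$, the set $F(\{\sigma(DF)\le\lambda\})$ is covered by $C\lambda^{1-p}$ balls of radius $\lambda R$.

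**(F4)** (Poincaré–Miranda.) Let $G$ map a box in $\mathbb R^p$ continuously into $\mathbb R^p$. Suppose that, for each $k$, $G_k\le y_k$ on the lower $k$-th face and $G_k\ge y_k$ on the upper one. Then $G$ takes the value $y$. In particular, this holds if $|G(z)-z|\le t$ on $B(y,t)$.

Fix $j$, and write $\rho=\rho_j$, $\Delta=\Delta_j$, $U=U_j$ and $b=a+A$. The letter $q$ denotes a cell of level $j$. For a direction $i\le m$, write $\psi=(f,g)$ and $\mu=(u,y)$, where $g=\psi_i$, $y=\mu_i$, and $f,u$ collect the other coordinates.

A *sheet for $(u,y)$ in $q$* is a continuous map $\chi:B(u,b\Delta)\to q$ such that, for all $v$,

$$|f(\chi(v))-v|\le A\Delta,\qquad |g(\chi(v))-y|\le3mb\Delta .$$

### A.2 Most near-optimal cells contain a sheet

**Lemma 6.** For each $q$, the set $U\cap\psi(q)^{a\Delta}$ is covered by Borel sets $X_q,X_{q,1},\dots,X_{q,m}$ with the following properties.

1. $\operatorname{vol}X_q\le C\rho^{m-2}\Delta^2$.
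2. $X_{q,i}\subset U$, and every line in direction $i$ meets $X_{q,i}$ in length at most $C\Delta$.
3. Every $(u,y)\in X_{q,i}$ has a sheet in $q$ for direction $i$, and satisfies $u\in f(q)$.

*Proof.* Let $S=P_q(q)$, a compact tame set of diameter at most $C\rho$. Let $\varsigma:S\to q$ be a tame section of $P_q$. By (1),

$$|\psi(\varsigma(z))-z|\le A\Delta\qquad(z\in S).$$

By (F1), $\varsigma$ is continuous off a closed tame set $H\subset S$ that contains $\partial S$ and has dimension at most $m-1$.

Stratify $H$. Split its $(m-1)$-dimensional strata according to the coordinate $i$ in which the unit normal is largest in absolute value. Decompose each part cylindrically, with coordinate $i$ last. This covers $H$ by a tame set $Z\subset S$ of dimension at most $m-2$ and $\mathcal O(1)$ graphs

$$\Gamma=\{(v,h(v)):v\in O\},$$

each in some direction $i$. Here $O\subset\mathbb R^{m-1}$ is open, $h$ is $C^1$ with partial derivatives bounded by 1, and $\varsigma|_\Gamma$ is continuous. We add all the sets $\bar\Gamma\setminus\Gamma$ to $Z$.

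Put $X_q=Z^{2mb\Delta}$. Property 1 follows from (F2). Let $X_{q,i}$ consist of the $(u,y)\in U$ for which some graph in direction $i$ satisfies

$$B(u,b\Delta)\subset O\quad\text{and}\quad |h-y|\le2mb\Delta\ \text{ on }B(u,b\Delta).\tag{3}$$

Property 2 is immediate. The map $\chi(v)=\varsigma(v,h(v))$ is a sheet, and (F4) applied to $f\circ\chi$ gives $u\in f(q)$.

It remains to prove the covering. Let $\mu\in U\cap\psi(q)^{a\Delta}$, with $\mu\notin X_q$. The cube $B(\mu,b\Delta)$ meets $S$. If it avoided $H$, it would lie in $S\setminus H$. Then $\varsigma$ and (F4) would show that $\mu$ is $a\Delta$-stable, contradicting $\mu\in U$.

The cube therefore contains a point $(u_0,h(u_0))$ of some graph $\Gamma$. Follow the segment from $u_0$ to any $v\in B(u,b\Delta)$. While it remains in $O$,

$$|h-y|\le b\Delta+2(m-1)b\Delta<2mb\Delta .$$

A first exit from $O$ would give a point of $\bar\Gamma\setminus\Gamma\subset Z$ within $2mb\Delta$ of $\mu$. This is excluded, so (3) holds. ■

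### A.3 A regular cell contributes boundedly many short intervals

Fix a direction $i$. Let $Q$ be a cell of side $\delta\ge\rho$, and put $\tau=\delta^r$. Let $F_Q$ consist of the coordinates of $P_Q$ other than $i$. Define

$$W_Q=\Big(F_Q\big(\{x\in3Q:\ \sigma(DF_Q(x))\le20\sqrt m\,b\tau/\delta\}\big)\Big)^{8b\tau}\subset\mathbb R^{m-1}.$$

By (F3), its neighborhood $W_Q^+=(W_Q)^{A\tau}$ satisfies

$$\operatorname{vol}W_Q^+\le C(\delta/\tau)^{m-2}\tau^{m-1}=C\delta^{r+m-2}.\tag{4}$$

**Lemma 7.** If $u\notin W_Q$, then the set $Y=\{y:(u,y)\in\bigcup_{q\subset Q}X_{q,i}\}$ has length at most $C\Delta$.

*Proof.* Write $F=F_Q$, $B=B(u,b\Delta)$ and

$$V=\{x\in Q:|F(x)-u|\le3b\tau\}.$$

Choose a sheet for each $y\in Y$. By (1) its image lies in $V$, hence in one of the $\mathcal O(1)$ components of $V$.

*Step 1: a flow onto the fibers of $f$.* For $x\in V$ and $v\in B$, let $\Phi_t(x,v)$ be the solution, started at $x$, of

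$$\dot x=-DF(x)^\dagger\,(f(x)-v),$$

where $\dagger$ denotes the pseudoinverse. Put $w=f(x)-v$, so that $|w(0)|\le5b\tau$.

Consider the open set $\Omega=\{x\in\operatorname{int}3Q:|F(x)-u|<8b\tau\}$. Since $u\notin W_Q$, the field is locally Lipschitz on $\Omega$, and

$$|\dot x|\le\frac{\delta|w|}{20b\tau}.$$

By (1), $|\dot w+w|\le(A\tau/\delta)|\dot x|\le|w|/2$ for almost every time. Grönwall's inequality gives

$$|w(t)|\le e^{-t/2}|w(0)|.\tag{5}$$

Thus the trajectory has length at most $\delta/2$ and satisfies $|F(x)-u|\le7b\tau$. It stays in a compact subset of $\Omega$, exists for all time, and converges uniformly in $(x,v)$. Hence $\Phi$ is continuous on $[0,\infty]\times V\times B$, and $f(\Phi_\infty(x,v))=v$.

*Step 2: joining two sheets.* Suppose that the sheets $\chi_0,\chi_1$ of $y_0,y_1\in Y$ lie in one component of $V$. Since $B$ is contractible and the component is path-connected, they are joined by a homotopy $\chi_s:B\to V$. Concatenate the three homotopies

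$$\Phi_t(\chi_0(v),v)\ \ (t:0\to\infty),\qquad \Phi_\infty(\chi_s(v),v)\ \ (s:0\to1),\qquad \Phi_t(\chi_1(v),v)\ \ (t:\infty\to0).$$

This gives a continuous $\phi:B\times[0,1]\to\mathbb T$ with ends $\chi_0,\chi_1$. By (5), $|f(\phi(v,s))-v|\le A\Delta$ throughout.

If $y_0+4mb\Delta\le y\le y_1-4mb\Delta$, every continuous map within $a\Delta$ of $\psi\circ\phi$ satisfies the conditions of (F4) for $(u,y)$. So $(u,y)\notin U$, and $y\notin Y$.

The elements of $Y$ attached to one component therefore lie within $4mb\Delta$ of their infimum or of their supremum. Summing over components proves the lemma. ■

### A.4 Proof of Proposition 1

Let $K$ be the power of two with $\frac12M^{1/(N-1)}<K\le M^{1/(N-1)}$, and put $\delta=K\rho$.

Suppose first that $\delta>1/4$. Lemma 6 and $\operatorname{vol}f(q)\le C\rho^{m-1}$ give

$$\int_UM_j\le C\rho^{-n}\rho^{m-1}\Delta=C\rho^{2r-N}\rho^{1-r}\le C\rho^{2r-N}M^{1-\theta}.$$

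Markov's inequality concludes this case. Assume from now on that $\delta\le1/4$.

*Step 1: large regular cells.* Let $\mathcal B$ be the set of $\mu$ such that, for some $q$ and $i$, we have $\mu=(u,y)\in X_{q,i}$ and $u\notin W_Q$ for a cell $Q\supset q$ of side at least $\delta$.

Take the largest such $Q$. Either it has side $1/4$, in which case we use $u\in[0,1]^{m-1}$, or $u$ belongs to the set $W$ of its parent. By Lemma 7, Fubini's theorem and (4),

$$\operatorname{vol}\mathcal B\le C\Delta\Big(1+\sum_{\text{dyadic }s\in[\delta,1/4]}s^{-n}s^{r+m-2}\Big)\le C\Delta\delta^{r-N}=C\rho^{2r-N}K^{r-N}.\tag{6}$$

*Step 2: the remaining cells.* Fix $i$ and a cell $Q$ of side $\delta$. If $q\subset Q$ and $(u,y)\in X_{q,i}\setminus\mathcal B$, then $u\in f(q)\cap W_Q$. Therefore

$$\operatorname{vol}(X_{q,i}\setminus\mathcal B)\le C\Delta\operatorname{vol}(f(q)\cap W_Q).$$

By (1), on $q$ the map $f-F_Q$ is within $t=A\rho\delta^{r-1}$ of a constant vector of norm at most $A\delta^r$. Translating by this vector and using (F2),

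$$\operatorname{vol}(f(q)\cap W_Q)\le\operatorname{vol}(F_Q(q)^t\cap W_Q^+)\le\operatorname{vol}(F_Q(q)\cap W_Q^+)+C\rho^{m-1}\delta^{r-1}.$$

By Sard's theorem, almost every fiber of the polynomial $F_Q$ has dimension at most $N-1$. By (F2), such a fiber meets at most $CK^{N-1}$ of the $K^n$ cells $q\subset Q$. Hence

$$\sum_{q\subset Q}\operatorname{vol}(f(q)\cap W_Q)\le CK^{N-1}\operatorname{vol}W_Q^++CK^n\rho^{m-1}\delta^{r-1}\le CK^{N-1}\delta^{r+m-2}.$$

Sum over the $\delta^{-n}$ cells $Q$ and the $m$ directions, and add the sets $X_q$. We obtain

$$\int_{U\setminus\mathcal B}M_j\le C\Delta\delta^{r-N}K^{N-1}+C\rho^{2r-N}\le C\rho^{2r-N}K^{r-1}.\tag{7}$$

By (6), (7) and Markov's inequality, the volume in Proposition 1 is at most

$$C\rho^{2r-N}\big(K^{r-N}+K^{r-1}/M\big)\le C\rho^{2r-N}M^{-\theta}.\qquad■$$

## Appendix B. Regret Upper Bound: Proof of Theorem 2

Put $a_0=2A+n+1$.

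**Lemma 8.** The model $\hat\psi_j$ determines a compact set $\Sigma_j\subset\mathbb T$ with the following properties.

1. Its part in a cell $q$ of level $j$ depends only on the models on the cells touching $q$.
2. Each piece of depth 0 has at most $C2^{im}$ descendants of depth $i$.
3. If $\kappa(\mu)\ge a_0\Delta_j$, then $\mu\in\psi(\Sigma_j)$.

*Proof.* Let $\mathcal G\subset\mathbb T\times\mathbb R^m$ be the graph of $\hat\psi_j$. Tile the ambient space by boxes $q\times D$, where $q$ is a cell and $D$ a target cube of level $j$.

Process the closed faces $E$ of this tiling in decreasing dimension. By a fixed rule, triangulate $\mathcal G\cap E$ compatibly with the subfaces of $E$ and with the simplices already built in faces containing $E$. There are $\mathcal O(1)$ rounds, so (F1) gives $\mathcal O(1)$ tame simplices per face.

From each face, retain the open simplices in its relative interior. They partition $\mathcal G$. By compatibility, the boundary of each is a union of retained simplices of lower dimension. They therefore form a finite CW complex. Let $\Sigma_j$ be the projection to $\mathbb T$ of its $m$-skeleton.

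The triangulation of a face depends only on the boxes containing it, which proves property 1. For property 2, rescale a box to the unit cube and apply (F2) to the part of the $m$-skeleton inside it.

For property 3, let $\phi$ witness that $\mu$ is $(2A+n)\Delta_j$-stable, and lift it to $\mathcal G$. For $p=n,\dots,m+1$, modify the lift inside each open $p$-simplex so that it misses a point (Hatcher, 2002, Lemma 4.10). Then project from that point onto the boundary of the simplex.

Each round moves a point within one box, and so changes $\hat\psi_j$ by at most $\Delta_j$. The result is a continuous $\phi':[0,1]^m\to\Sigma_j$ with

$$|\psi\circ\phi'-\psi\circ\phi|\le(2A+n)\Delta_j.$$

By stability, $\psi\circ\phi'$ takes the value $\mu$. ■

### Proof of Theorem 2

By the inclusion in Section 2.1, it suffices to treat $r\le N/2$. Fix an oracle with $|\tilde\psi-\psi|\le\Delta_J$. The models, skeletons, pieces and representatives are then defined everywhere, and do not depend on $\mu$.

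*Step 1: how the algorithm can fail.* Let $\mu$ be attainable. Let $j(\mu)\le\infty$ be the first level $j\ge2$ with $\kappa(\mu)\ge a_0\Delta_j$.

For $j\le j(\mu)$, every target cube of level $j$ that contains $\mu$ lies in $U_j$. For $j=2$ this holds because $\kappa\le1<a\Delta_2$. For $j>2$ it follows from $\kappa(\mu)<2^ra_0\Delta_j$ and the Lipschitz property of $\kappa$.

Neither test in Algorithm 1 rejects a cell or piece containing an exact solution. Kept cells are counted by $M_j(\mu)$. Kept pieces of depth $i$ are counted by $N_{j,i}(\mu)$, the number of all such pieces whose representative satisfies $|\psi(x)-\mu|\le3\omega_i$. By Lemma 8, failure implies one of the following:

- $M_j(\mu)>M$ for some $j\le\min(j(\mu),J)$;
- $j=j(\mu)\le J$, and $N_{j,i}(\mu)>M$ for some $i\le rJ$.

*Step 2: averaging over a target cube.* Fix a target cube $D_0$ of level $j$. Suppose that a piece contributes to $N_{j,i}$ somewhere on $D_0$, and let $(q,D)$ be its depth-0 ancestor. Since $3\omega_0+\Delta_j\le a\Delta_j$, the cell $q$ is counted by $M_j$ at every point of $D_0$. Also, $D$ lies within $C\Delta_j$ of $D_0$.

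There are thus at most $C2^{im}\min_{D_0}M_j$ such pieces. Each contributes on a set of volume at most $(6\omega_i)^m$. Hence

$$\int_{D_0}N_{j,i}\le C\operatorname{vol}(D_0)\min_{D_0}M_j,$$

and Markov's inequality gives

$$\operatorname{vol}\{\mu\in D_0:N_{j,i}(\mu)>M\}\le C\int_{D_0}\min(1,M_j/M).$$

*Step 3: the volume of failures.* Proposition 1 gives

$$\int_{U_j}\min(1,M_j/M)\le\frac{C\rho_j^{2r-N}}M\sum_{l=1}^Ml^{-\theta}\le C\rho_j^{2r-N}M^{-\theta}\log(2M).$$

This bounds both kinds of failure. Sum over $i$ and $j$, using $2r\le N$ and $\Delta_J\asymp\epsilon$. The attainable targets on which the algorithm fails have volume at most

$$CJ^2\epsilon^{2-N/r}M^{-\theta}\log(2M).\tag{8}$$

Since $\theta>1/2$, this is at most $\eta/8$ whenever $M\ge C'\ell^6\mathcal M(\epsilon,\eta)$, for a large constant $C'$.

*Step 4: noise.* Round each oracle argument to a grid of mesh $c\Delta_J$. At the first call to a grid point, average $C\epsilon^{-2}\ell$ responses and store the result.

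We may regard all these averages as drawn in advance, independently of $\mu$. By Hoeffding's inequality and a union bound, they form a valid oracle with probability at least $7/8$. By (8) and Fubini's theorem,

$$\int_{\psi(\mathbb I)}\mathbb P(\text{the oracle is valid and the algorithm fails at }\mu)\,d\mu\le\eta/8.$$

The integrand is at most $1/8$ outside a set of volume at most $\eta$. There the success probability is at least $3/4$. With the least admissible $M$, the number of samples is at most

$$CJ^2M\epsilon^{-2}\ell\le C\ell^9\epsilon^{-2}\mathcal M(\epsilon,\eta).\qquad■$$

### Proof of Corollary 3

Let $r'$ range over a grid of $[1,N/2]$ of mesh at most $1/\log T$, with $\mathcal O(\log T)$ points including the endpoints. Let $\epsilon$ range over the powers of two in $[1/T,1/2]$. For each pair, run $C\log T$ independent copies of the algorithm for $\mathcal H(r',nL)$. Share half the budget equally among the runs, and give each the largest cap it can afford, skipping it if there is none.

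Use the other half to estimate $\psi$ at the $\mathcal O(\log^3T)$ outputs, and return the empirically best one. With probability at least $1-1/(2T)$, this selection loses at most $C\log^2T/\sqrt T$.

Consider the largest grid value $r'\le r$. Since $d$ is Lipschitz in $r$, the proof of Theorem 2 applies to some listed $\epsilon\le C_\eta(\log T)^6T^{-1/(2+d)}$, unless the claimed bound exceeds 1. Outside its exceptional set, one of the copies succeeds with probability at least $1-1/(2T)$. ■

## Appendix C. Regret Lower Bound: Proof of Theorem 4

**Lemma 9.** Let $\psi_0,\dots,\psi_k$ take values in $[1/4,3/4]^m$. Suppose that $|\psi_i-\psi_0|\le h$, and that $\psi_i=\psi_0$ outside $E_i$, where $E_1,\dots,E_k$ are disjoint. Then every agent satisfies

$$\frac1k\sum_{i=1}^k\mathbb P_i(\hat s\in E_i)\le\frac1k+Ch\sqrt{T/k}.$$

*Proof.* Let $T_i$ count the queries in $E_i$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le Ch^2\,\mathbb E_0T_i$. Apply Pinsker's and Jensen's inequalities, with $\sum_iT_i\le T$ and $\sum_i\mathbb P_0(\hat s\in E_i)\le1$. ■

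**The parametric bound.** Let $\psi^\pm$ be the map $s\mapsto(1/4+s_i/2)_{i\le m}$, with $\pm2\epsilon$ added to its first coordinate. No point has regret at most $\epsilon$ under both maps. If $T\le c\epsilon^{-2}$, the two laws of the data are at total variation distance less than $1/2$.

For each $\mu\in[3/8,5/8]^m$, one of the two success probabilities is then below $3/4$. So one of the maps has exceptional volume at least $4^{-m}/2>\eta_0$.

**The search bound.** We build maps from $[0,1]^N$ to $[1/4,3/4]^2$. The other $m-2$ outputs are $1/4+z_i/2$, where $z_1,\dots,z_{m-2}$ are the other inputs.

Below, "norm" means the Hölder norm of order $r$. A *bump of margin $\lambda$* for a box is a smooth $[0,1]$-valued function, equal to 1 on the box and to 0 outside its $\lambda/2$-neighborhood. For $\lambda\le1$, mollification gives one of norm at most $C\lambda^{-r}$. The same bound holds for a sum of such bumps with disjoint supports.

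*Step 1: parameters.* We choose small constants $c_0$, $c_1$ and $\eta_0$, in this order. Put

$$K=\Big\lfloor c_1\big(\epsilon^{2-N/r}/\eta\big)^{1/(N-r)}\Big\rfloor,\qquad h=8\epsilon,\qquad w=hK^r.$$

Since $\eta\le\eta_0$, we have $K\ge8$. Since $\eta\ge\epsilon$, we have $w\le8c_1^r\le c_0$.

Let $H\ge0$ be the largest integer with $w\le c_02^{-Hr/N}$, so that $H\le C\log(1/\epsilon)$. Put $\delta=2^{-H/N}$ and $v=2^Hwh$. Then $v\asymp c_0^{N/r}c_1^{r-N}\eta$. For small $c_1$ we therefore have

$$2^{m+2}\eta\le v\le C\eta .$$

*Step 2: branching.* Let $R_H=[0,w]\times[0,h]$. For $l=H-1,\dots,0$, obtain $R_l$ by doubling the shorter side of $R_{l+1}$. Thus

$$R_l=R_{l+1}\cup(R_{l+1}+e_l),\qquad |e_l|\le\sqrt{v2^{-l}},$$

where $e_l$ is horizontal or vertical. The rectangle $R_0$ consists of $2^H$ *tiles* of size $w\times h$. Their lower-left corners are the subset sums of $e_0,\dots,e_{H-1}$.

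In the input space, start from the box $[0,1]^N$ and the zero map. At step $l=0,\dots,H-1$, halve every current box, cycling through the coordinates. Trim each half on all sides by

$$\lambda_l=\frac{2^{-l/N}}{16(l+1)^2}$$

to obtain two children. Add $e_l$ times a bump of margin $\lambda_l$ for the second child.

Since $\sum_l(l+1)^{-2}<2$, all sides of the boxes of generation $l$ are at least $2^{-l/N}/4$. The total norm is at most

$$C\sqrt v\sum_{l<H}(l+1)^{2r}\,2^{-l(1/2-r/N)}.$$

This is at most $C\sqrt v$ if $r<N/2$, and at most $C\sqrt v\,H^{N+1}$ if $r=N/2$. Under the hypotheses, it is as small as we wish when $\eta_0$ is small.

On each final box, the map is constant and equals the lower-left corner of one tile. This matches final boxes with tiles. All other values lie on the lines of the $w\times h$ grid.

*Step 3: teeth and hidden bumps.* At the center of each final box, take a cube of side $\delta/12$, with normalized coordinates $x\in[0,1]^N$. Add $(w\zeta(x),0)$, where $\zeta$ is a fixed smooth function supported in $(-1,2)^N$ and equal to $x_1$ on $[0,1]^N$. The cube now maps onto the bottom edge of its tile, and all values remain on grid lines.

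Divide the cube into $K^N$ subcubes, grouped into $K$ slabs according to $x_1$. Each slab corresponds to a *subtile* of size $(w/K)\times h$.

Independently in each slab, choose one of its $K^{N-1}$ subcubes uniformly at random. Add $(0,h)$ times a bump that is supported in the interior of this subcube and equals 1 on the concentric cube of half the side.

The additions in this step have norm at most

$$Cw\delta^{-r}+Ch(K/\delta)^r\le Cc_0.$$

After adding the constant $(1/2,1/2)$, every realization belongs to $\mathcal H(r,1)$ and takes values in $[1/4,3/4]^m$.

*Step 4: the hard targets.* Let $\mathcal T$ consist of the targets whose first two coordinates lie in the central half, in both directions, of some subtile, and whose other coordinates lie in $[1/4,3/4]$. Its volume is $2^{-m}v\ge4\eta$.

Every $\mu\in\mathcal T$ is attainable. In the chosen subcube, fix $x_1$ to match $\mu_1$, center the other coordinates, and move $x_2$ to the boundary. The bump then takes every value in $[0,1]$.

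Outside the interior of that subcube, the map avoids the interior of the subtile. Since $w/K\ge h$, the regret there is at least $h/4>\epsilon$.

Fix $\mu\in\mathcal T$ and the choices in all other slabs. Apply Lemma 9 with $k=K^{N-1}$, taking as $\psi_0$ the map without this bump. If $T\le c\epsilon^{-2}K^{N-1}$, the success probability, averaged over the construction, is at most $1/4$.

Some realization therefore has average success probability at most $1/4$ over $\mathcal T$. Its success probability is at most $1/2$ on at least half of $\mathcal T$, a set of volume at least $2\eta$. Finally, $K^{N-1}\asymp\mathcal M(\epsilon,\eta)$. ■

## Appendix D. Almost Every Target: Proof of Theorem 5

### Part (a)

We work on $\mathbb T$, as in Section 4.1.1. Enumerate the $m$-dimensional faces of all dyadic cells, and identify each with $[0,1]^m$.

*Step 1: almost every attainable target is attained on a face.* This is clear if $n=m$. It also holds whenever $\kappa(\mu)>0$: push a witnessing map onto the $m$-skeleton of a fine dyadic grid, as in Lemma 8. If $m=1$, every interior point of the interval $\psi(\mathbb T)$ has positive margin.

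Now let $n>m\ge2$, so that $r\ge N/2>1$. Moreira (2001) proves that, for a map of Hölder smoothness $r>1$ and an integer $p<m$, the image of $\{\operatorname{rank}D\psi\le p\}$ has zero Hausdorff measure in dimension $p+(n-p)/r$. For $p=m-2$, this dimension is at most $m$.

The points of higher rank are covered by countably many $C^1$ charts, each a box in which $\psi(u,v)=(u,g(u,v))$ after permuting the outputs. If $g(u,v_0)<y<g(u,v_1)$, then (F4) gives $\kappa(u,y)>0$. So in each chart, for each $u$, at most two attained values have zero margin. Fubini's theorem proves the claim.

*Step 2: the solutions on faces are regular.* The restriction $G$ of $\psi$ to a face is Lipschitz. By Rademacher's theorem and the area formula, almost every $\mu$ has the following property on all faces simultaneously: each solution of $G=\mu$ is an interior point at which $G$ has an invertible derivative.

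Fix such a $\mu$, attained on some face. On the first face that attains it, there are finitely many solutions, and

$$|G(z)-\mu|\ge c_{\psi,\mu}\operatorname{dist}(z,G^{-1}(\mu)).$$

The images of the earlier faces are at positive distance from $\mu$.

*Step 3: a pilot search.* Put $t=1/\log T$. On each of the first $\lceil\log T\rceil$ faces, sample a grid of mesh $t^2$, with $\lceil t^{-4}\rceil$ samples per node. Select the first face having a node $z_0$ whose empirical mean is within $2t$ of $\mu$.

Estimate a Jacobian $\hat B$ at $z_0$ by forward differences of step $\sqrt t$, with the same number of samples per point. The pilot uses a polylogarithmic number of samples. If any operation of the agent is undefined, it returns an arbitrary point.

With probability tending to 1, all empirical means are accurate to within $t$. Condition on such a pilot. For large $T$, it selects the face of Step 2. Some solution $z_*$ then satisfies

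$$|z_0-z_*|=\mathcal O(t),\qquad \hat B=DG(z_*)+o(1).$$

Consequently, on $B(z_0,\sqrt t)$,

$$\hat B^{-1}(G(z)-\mu)=z-z_*+\xi(z),\qquad|\xi(z)|\le\gamma_T|z-z_*|,$$

for a deterministic sequence $\gamma_T\to0$.

*Step 4: stochastic approximation.* Let $k_0=\lceil T^{1/3}\log T\rceil$ and $z_{k_0}=z_0$. For $k=k_0,\dots,T$, observe $Y_k$ at $z_k$ and set

$$z_{k+1}=z_k-\hat B^{-1}(Y_k-\mu)/k.$$

Abort if an iterate leaves $B(z_0,\sqrt t)$, and otherwise return $z_{T+1}$. For large $T$, the total number of samples is at most $T$.

Put $v_k=(k-1)(z_k-z_*)$ and $S_k=\hat B^{-1}\sum_{i=k_0}^k(Y_i-G(z_i))$, with the sum stopped upon aborting. Until then,

$$v_{k+1}=v_{k_0}-S_k-\sum_{i=k_0}^k\xi(z_i).$$

We have $|v_{k_0}|=\mathcal O(T^{1/3})$. The Hájek–Rényi inequality for martingales gives

$$Z:=\max_{k_0\le k\le T}k^{-1/4}(|v_{k_0}|+|S_k|)=\mathcal O_{\mathbb P}(T^{1/4}).$$

Once $16\gamma_T\le1$, induction on $k$ yields

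$$|v_k|\le2Zk^{1/4},\qquad\sum_{i=k_0}^k|\xi(z_i)|\le16\gamma_TZk^{1/4}.$$

Hence $\max_k|z_k-z_*|\le4Zk_0^{-3/4}=\mathcal O_{\mathbb P}(t^{3/4})$, and the probability of aborting tends to zero. Moreover $v_{T+1}=-S_T+o_{\mathbb P}(\sqrt T)$, so

$$\sqrt T\,(G(z_{T+1})-\mu)=-\frac1{\sqrt T}\sum_{i=k_0}^T(Y_i-G(z_i))+o_{\mathbb P}(1).$$

The summands are bounded martingale differences. Their conditional covariances converge, uniformly in probability, to $\operatorname{diag}(\mu_i(1-\mu_i))$. The martingale central limit theorem concludes the proof. ■

### Part (b)

As in Appendix C, it suffices to build a map from $[0,1]^N$ to the plane. Since $2r<N$, there are positive integers $p,p'$ with $p'>rp$ and $Np-2p'\ge10$.

*Step 1: construction.* At stage $l\ge l_0$, each *live* cube of side $\delta_l$ is paired with a square of side $s_l$. On the cube, the current map equals the lower-left corner of that square. Initially, $[0,1]^N$ is paired with a small square inside $[1/4,3/4]^2$.

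Divide each square into $l^{2p'}$ small squares, of side $s_{l+1}=s_l/l^{p'}$. Divide its cube into $l^{Np}$ subcubes, and assign $l^{10}$ of them to each small square.

Inside each assigned subcube, add two nested bumps. They move the value horizontally, then vertically, to the lower-left corner of the small square. This corner is the value on the concentric cube of side $\delta_{l+1}=\delta_l/(4l^p)$. For each small square, independently choose one of these $l^{10}$ concentric cubes, uniformly at random, to be live.

Stage $l$ adds norm at most $Cs_l\delta_{l+1}^{-r}$. The ratio of consecutive bounds is $l^{-p'}(4(l+1)^p)^r$, which is at most $1/2$ if $l_0$ is large. If $s_{l_0}$ is small, the limit $\psi$ thus belongs to $\mathcal H(r,1)$.

Following nested live cubes shows that the image of $\psi$ is the whole initial square. A point of the interior of a small square is attained only inside the live cube of that square.

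*Step 2: the regret.* Fix $\mu$ off all grid lines. Let $D_l$ be the small square of stage $l$ that contains it. Condition on all random choices except the position of its live cube, describing the later choices inside that cube in local coordinates.

Lemma 9 applies with $k=l^{10}$ and $h=s_{l+1}$, the reference map having no live cube for $D_l$. For $T_l=\lceil l^6/s_{l+1}^2\rceil$, the probability of returning a point of the live cube, averaged over $\psi$, is $\mathcal O(l^{-2})$.

These bounds are summable. By Fubini's theorem, there is a realization $\psi$ for which the probabilities tend to zero for almost every $\mu$. By the Borel–Cantelli lemma, almost every $\mu$ also satisfies $\operatorname{dist}(\mu,\partial D_l)\ge s_{l+1}/l^2$ for all large $l$. For these targets,

$$\mathbb P\big(\sqrt{T_l}\,\mathcal R_{T_l}\ge l\big)\longrightarrow1.\qquad■$$
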